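\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\dist[1]{\langle#1\rangle}
\newcommand\bp{\mathbf{p}}
\newcommand\E{\mathbb{E}}

\title{Binarization Trees and Adjacent Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A binary tree with $m$ leaves splits independent rolls of a loaded
$m$-faced die into $m-1$ bit sequences.  Pae proved that applying a binary
{\em extracting procedure\/} to some or all of these sequences, and
concatenating the results, gives unbiased random bits.  He also proved that
if all the sequences are used, an asymptotically optimal procedure stays
asymptotically optimal.  We give a simpler, self-contained proof of this
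theorem.  In place of the recursive bijection that rebuilds the rolls from
the bit sequences, we use one observation: exchanging two rolls swaps two
adjacent unequal bits of one sequence and changes no other sequence.
\end{abstract}

\section{Introduction}
An {\em extracting procedure\/} turns independent rolls of a die of unknown
distribution into unbiased random bits.  The oldest one, due to von
Neumann~\cite{vN}, reads two flips of a coin and applies the rule
\[
01\mapsto 0,\quad 10\mapsto 1,\quad 00,\,11\mapsto\lambda,
\]
where $\lambda$ is the empty string.  It works because exchanging the two
flips does not change their probability.  The procedures of
Elias~\cite{elias} and Peres~\cite{peres} improve on it: their output per
flip approaches the entropy of the coin.

Zhou and Bruck~\cite{zb-dice} showed how to use any such binary procedure on
a die with $m$ faces.  They split the rolls into bit sequences along the tree
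of binary expansions of the faces, and extract from each sequence separately.
Pae~\cite[Theorem~6]{pae} proved that every binary tree with $m$ leaves will
do.  The difficulty is that the sequences are dependent, and both papers
overcome it by inverting the splitting.  Zhou and Bruck use a decoding
algorithm and a criterion for its success.  Pae uses his {\em structure
lemma}, a bijection between the inputs with given face counts and a product
of sets of bit strings, constructed by induction on subtrees.  He refers to
\cite{pae-isit} for another proof of that lemma, and extends it to non-binary
trees in \cite{pae-peres}.  Garivier's recent treatment of one particular
binary procedure~\cite[Proposition~13]{garivier} also decodes from the root
down.

In this paper we prove Pae's theorem with no decoding and no induction on the
tree.  To see how, take the following tree with four leaves:
\begin{equation}\label{eq:tree}
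\begin{tikzpicture}[baseline=(current bounding box.center),
  level distance=8mm, sibling distance=16mm,
  nd/.style={circle,draw,inner sep=1pt},
  lf/.style={rectangle,draw,inner sep=3pt}]
\node[nd]{$v_1$}
  child{node[nd]{$v_2$}
    child{node[nd]{$v_3$}
      child{node[lf]{0}}
      child{node[lf]{1}}}
    child{node[lf]{2}}}
  child{node[lf]{3}};
\end{tikzpicture}
\end{equation}
Each roll travels from the root to its leaf, and each node on the way records
0 for a left turn and 1 for a right turn.  Suppose that two successive
visitors of $v_2$ turn in opposite directions, and exchange these two rolls.
The record of $v_1$ does not change, since both turn left there.  The record
of $v_3$ does not change, since only one of them gets there, and it passes no
other visitor.  So the record of $v_2$ can be reordered at will, with no
effect on the other records or on the probability.  This symmetry, which we
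call the {\em swap lemma}, is all that a binary extracting procedure needs.

\section{Extracting Procedures and Binarization}
\subsection{Extracting Procedures}
We use the terminology of \cite{pae}.  Throughout, $x=x_1\dots x_n$ consists
of $n$ independent rolls of a die with faces $0,\dots,m-1$ and distribution
$\bp=\dist{p_0,\dots,p_{m-1}}$.  Its entropy is $H(\bp)=\sum_a h(p_a)$, where
$h(t)=-t\log_2t$ and $h(0)=0$.  We write $|z|$ for the length of a string and
$*$ for concatenation.

\begin{definition}
A map $\Psi\colon\{0,\dots,m-1\}^*\to\{0,1\}^*$ is an {\em $m$-extracting
procedure} if, for every $n$ and $\bp$, the probability $\Pr(\Psi(x)=z)$
depends on $z$ only through $|z|$.  It is {\em asymptotically optimal} if, in
addition, $\E|\Psi(x)|/n\to H(\bp)$ as $n\to\infty$, for every $\bp$.
\end{definition}

The bit strings with $l$ zeros and $k$ ones form a {\em class\/} $S_{(l,k)}$.
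We need one standard fact about coins, which we include with its usual proof;
see \cite[Lemma~1]{zb-markov} or \cite{pae15}.

\begin{lemma}\label{lemma:count}
Let $\Psi$ be a 2-extracting procedure and $S$ a class.  The number of
$y\in S$ with $\Psi(y)=z$ depends on $z$ only through $|z|$.  We denote it by
$N(S,|z|)$.
\end{lemma}
\begin{proof}
If $y$ consists of $d$ flips of a coin $\dist{p,q}$ with $p>0$, then
$p^{-d}\Pr(\Psi(y)=z)$ is a polynomial in $q/p$ whose $k$th coefficient is
the number in question for $S_{(d-k,k)}$.  Two strings $z$ of equal length
give polynomials that agree on $[0,\infty)$, and so have equal coefficients.
\end{proof}

\subsection{Binarization}
A {\em component\/} is a function
$\phi\colon\{0,\dots,m-1\}\to\{0,1,\lambda\}$.  It acts on strings by
$\phi(x)=\phi(x_1)*\dots*\phi(x_n)$.

\begin{definition}
Components $\Phi_1,\dots,\Phi_M$ form a {\em binarization} if
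\[
\Psi'(x)=\Psi(\Phi_1(x))*\dots*\Psi(\Phi_M(x))
\]
is an $m$-extracting procedure for every 2-extracting procedure $\Psi$.  The
binarization is {\em complete} if $\Psi'$ is asymptotically optimal whenever
$\Psi$ is.
\end{definition}

An {\em $m$-binarization tree\/} is a rooted tree whose leaves are the $m$
faces and whose $m-1$ internal nodes each have a left and a right child.
Number the internal nodes $v_1,\dots,v_{m-1}$ in any order.  The component
$\Phi_i$ sends the faces in the left subtree of $v_i$ to 0, those in the
right subtree to 1, and all other faces to $\lambda$.

\begin{theorem}[Pae~\cite{pae}]\label{thm:main}
The components $\Phi_1,\dots,\Phi_{m-1}$ of any $m$-binarization tree form a
complete binarization, and every nonempty subset of them forms a
binarization.
\end{theorem}

As the numbering is arbitrary, we may take the subset to be
$\Phi_1,\dots,\Phi_M$, with $1\le M\le m-1$.  The observation from the
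introduction then reads as follows.  It is proved in Section~\ref{sec:swap}.

\begin{lemma}[Swap Lemma]\label{lemma:swap}
For bit strings $y_1,\dots,y_M$, the probability
\begin{equation}\label{eq:joint}
\Pr\bigl(\Phi_1(x)=y_1,\;\dots,\;\Phi_M(x)=y_M\bigr)
\end{equation}
does not change when the bits of any one $y_i$ are rearranged.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Extraction.}  Let $\Psi$ be 2-extracting, and fix $n$ and $\bp$.  By the
swap lemma, \eqref{eq:joint} is a function $w(S_1,\dots,S_M)$ of the classes
$S_i$ of the strings $y_i$.  We have $\Psi'(x)=z$ exactly when the outputs
$\Psi(\Phi_i(x))$ are the consecutive pieces of $z$, of some lengths
$\ell_1,\dots,\ell_M\ge0$.  So by Lemma~\ref{lemma:count},
\[
\Pr(\Psi'(x)=z)=\sum_{\ell_1+\dots+\ell_M=|z|}\;\sum_{S_1,\dots,S_M}
  w(S_1,\dots,S_M)\prod_{i=1}^M N(S_i,\ell_i).
\]
The right side depends on $z$ only through $|z|$.

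{\em Rate.}  Let $\Psi$ be asymptotically optimal and $M=m-1$.  Write $P_v$
for the probability that a roll reaches the node or leaf $v$.  Let $v=v_i$
have children $a$ and $b$.  We claim that
\begin{equation}\label{eq:rate}
\tfrac1n\,\E|\Psi(\Phi_i(x))|\;\to\;h(P_a)+h(P_b)-h(P_v).
\end{equation}
This is clear if $P_v=0$.  Otherwise the right side equals $P_vH(\pi)$, where
$\pi=\dist{P_a/P_v,P_b/P_v}$.  Given which rolls reach $v$, say $K$ of them,
$\Phi_i(x)$ consists of $K$ independent flips of the coin $\pi$.  Let $L(k)$
be the expected output length of $\Psi$ on $k$ such flips.  For each
$\varepsilon>0$, optimality gives a constant $C$ with
$|L(k)-kH(\pi)|\le\varepsilon k+C$ for all $k\ge0$.  Since $\E K=nP_v$, we
get $|\E L(K)-nP_vH(\pi)|\le\varepsilon n+C$, which proves \eqref{eq:rate}.

Now add \eqref{eq:rate} over all internal nodes.  Each one except the root
appears once as a child and once as a parent, and cancels.  Hence
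$\E|\Psi'(x)|/n\to h(p_0)+\dots+h(p_{m-1})-h(1)=H(\bp)$.
\end{proof}

\section{Examples}
\subsection{Which Rolls Can Be Exchanged}
Take the tree \eqref{eq:tree} and the input $01320$.  Each later row of the
table comes from the first by exchanging two rolls that reach $v_2$.
\[
\begin{tabular}{l|c|c|c|c}
\hline
bits of $\Phi_2$ involved & $x$ & $\Phi_1(x)$ & $\Phi_2(x)$ & $\Phi_3(x)$\\
\hline
none & 01320 & 00100 & 0010 & 010\\
adjacent and unequal & 0\underline{2}3\underline{1}0 & 00100 & 0100 & 010\\
not adjacent & \underline{2}13\underline{0}0 & 00100 & 1000 & 100\\
equal & \underline{1}\,\underline{0}320 & 00100 & 0010 & 100\\
\hline
\end{tabular}
\]
Only the first exchange preserves $\Phi_3(x)$.  Exchanges of this kind are
enough to produce every rearrangement of $\Phi_2(x)$.

\subsection{A Procedure for a Single Bias}
It is not enough for $\Psi$ to work on the coins that occur in the tree.
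With $\bp=\dist{\frac18,\frac18,\frac14,\frac12}$, all three coins of
\eqref{eq:tree} are fair, and the identity map extracts perfectly from a fair
coin.  Yet on one roll the concatenated output is $000$, $001$, $01$ or $1$,
and never $0$.  The hypothesis that $\Psi$ works for all biases enters the
proof through Lemma~\ref{lemma:count}.

\section{The Swap Lemma}\label{sec:swap}
\begin{proof}[Proof of Swap Lemma]
Every rearrangement of a bit string is reached by swaps of adjacent unequal
bits.  So it suffices to swap bits $r$ and $r+1$ of $y_i$, assuming that they
differ.

Consider the inputs $x$ for which bits $r$ and $r+1$ of $\Phi_i(x)$ exist and
differ.  Let $x_s$ and $x_t$, $s<t$, be the rolls that produce them, and
exchange these two rolls.  This swaps the two bits of $\Phi_i(x)$ and
preserves the probability of $x$.  It also preserves $s$ and $t$, so it is
its own inverse.  It remains to check that $\Phi_j(x)$ is unchanged for
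$j\ne i$.
\begin{enumerate}
\item If $v_j$ is not below $v_i$, then the leaves under $v_i$ all lie in the
same subtree of $v_j$, or all lie outside both.  So
$\Phi_j(x_s)=\Phi_j(x_t)$, and the exchange has no effect.
\item If $v_j$ is below $v_i$, then at most one of the rolls
$x_s,x_{s+1},\dots,x_t$ reaches $v_j$, because $x_s$ and $x_t$ part at $v_i$
and the rolls between them do not reach $v_i$.  So the order of these rolls
has no effect on $\Phi_j(x)$.\qedhere
\end{enumerate}
\end{proof}
This completes the proof of Theorem~\ref{thm:main}.

\section{Remarks}
\subsection{Swap Lemma and Structure Lemma}
The symmetry stated in the swap lemma also follows from Pae's structure
lemma and, for the tree of binary expansions, from Lemmas 4 and 5 of
\cite{zb-dice}.  Our contribution is to obtain it directly, by exchanging two
rolls.  We never ask whether the bit sequences determine the input, or which
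tuples of sequences can occur, and the weight $w$ is never computed.  Thus
the inverse map and the induction on subtrees disappear.  So do the $m$-ary
equiprobable sets and the multiset operations of \cite{pae}.

The remaining steps are known.  The sum over the lengths of the pieces
appears in the work of Zhou and Bruck on Markov
chains~\cite[proof of Theorem~6]{zb-markov}.  The rate is computed node by
node as in \cite{zb-dice,pae}, with the random length $K$ handled explicitly.
The final cancellation is the usual telescoping proof of the leaf entropy
theorem~\cite{massey,rm}.  Local exchanges that preserve probability go back
to von Neumann's rule.  Relatives of ours are the block switches of Diaconis
and Freedman for Markov chains~\cite{df} and the reversal of an unequal pair
in Peres's recursion~\cite[Section~2.1]{garivier}.

\subsection{What Is Needed from the Tree}
The swap argument looks at only two components at a time.  The property it
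uses turns out to be necessary as well.  This is not needed for
Theorem~\ref{thm:main}.  The {\em support\/} of a component is the set of
faces that it does not send to $\lambda$.

\begin{proposition}
Suppose that each of the components $\Phi_1,\dots,\Phi_M$ takes both values
$0$ and $1$.  They form a binarization if and only if, for all $i\ne j$, one
of $\Phi_i,\Phi_j$ is constant (possibly $\lambda$) on the support of the
other.
\end{proposition}
\begin{proof}
Assume the condition.  If $\Phi_j$ is constant on the support of $\Phi_i$,
case~1 of Section~\ref{sec:swap} applies.  If not, the supports meet, so
$\Phi_i$ is constantly 0 or constantly 1 on the support of $\Phi_j$, and
case~2 applies.  Hence the swap lemma holds, and extraction follows as
before.

Conversely, take a binarization, and let $\Psi$ be the 2-extracting procedure
that sends $01$ to $0$, $10$ to $1$, and all other strings to $\lambda$.
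Choose $d\in\{2,3\}$ distinct faces.  Their $d!$ orderings all give outputs
of the same length $e$, the number of components that send them to $01$ or
$10$.  For $n=d$, the probability $\Pr(\Psi'(x)=z)$ is a homogeneous
polynomial in $\bp$, and comparing coefficients shows that all $z$ of length
$e$ come from equally many orderings.  So $2^e$ divides $d!$, and $e\le1$.

Fix $i\ne j$.  Form a bipartite graph on two copies of $\{0,1,\lambda\}$,
with an edge $(\Phi_i(a),\Phi_j(a))$ for each face $a$ and the extra edge
$(\lambda,\lambda)$.  There is no perfect matching, since its edges other
than $(\lambda,\lambda)$ would give two or three faces with $e\ge2$.  By
K\H{o}nig's theorem~\cite{konig}, a largest matching and a smallest vertex
cover of a bipartite graph have equal size, so two vertices cover all edges.
They lie on opposite sides, because no vertex is isolated.  One of them is
$\lambda$, because $(\lambda,\lambda)$ is an edge; say it is on the side of
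$\Phi_i$.  Then $\Phi_j$ sends the whole support of $\Phi_i$ to the other
vertex.
\end{proof}

\end{document}
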